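# Exponential Hardness of Semidefinite Relaxations for Set Partitioning with Implicit Columns

Claude

*Autonomous unpublished manuscript*

## Abstract

For large set partitioning problems, the linear programming (LP) bound is computed without listing the columns. We show that, in the worst case, nothing similar is possible for Zhao's semidefinite programming (SDP) bound, which is based on the gangster operator.

We study scheduling problems in which each vehicle has its own acyclic network, the columns are routes, and trips may be dropped at a penalty. For a fixed number of vehicles, the LP bound and the integer optimum can both be computed in polynomial time. With two vehicles the SDP bound is exact. With three vehicles and costs written in binary, it is EXP-complete to decide whether the SDP bound is exact or at least one unit below the optimum. Hence no polynomial algorithm computes it, and this conclusion needs no complexity assumption.

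For every fixed $d\ge2$, with $4d-1$ vehicles, we prove EXP-completeness for the Sherali–Adams relaxation of degree $d$, and for the Lasserre relaxation of degree $d$ when $d$ is even. For these relaxations we also give instances with $m$ trips and bounded costs that need $2^{\Omega(m)}$ columns for constant accuracy. Other instances have no compact semidefinite reformulation.

## 1 Introduction and Notation

### 1.1 Introduction

The set partitioning problem, SP, asks for a cheapest collection of given sets that covers each of $m$ elements exactly once. In bus and crew scheduling the sets are routes, and there may be exponentially many of them. This does not hinder the LP relaxation. An optimal solution needs at most $m$ columns, and these can be generated by shortest path computations, see e.g. [RS94].

Zhao [ZHA96, Chapter 5] derived an SDP relaxation for SP. It dominates the LP relaxation, and it gave better bounds on some small bus scheduling problems. Zhao left open how to make it competitive with LP on large problems. Since the LP is solved by working with few columns at a time, one would like to do the same for the SDP.

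We prove that this is impossible in general. Let $\mu_{LP}$, $\mu_{SDP}$ and $\mu^*$ denote the two bounds and the optimum. For vehicle scheduling with three vehicles, the outer terms of

$$\mu_{LP}\le\mu_{SDP}\le\mu^*$$

are polynomial-time computable, while the middle term is EXP-hard (Theorem 5.1). Three is the least number of vehicles for which this happens.

The obstruction occurs at every level of the Sherali–Adams and Lasserre hierarchies. Fix $d\ge2$ and $0<\epsilon<1$. Let $\mu_d$ be the Sherali–Adams bound of degree $d$ or, for even $d$, the Lasserre bound or the combination of the two. For instances with $4d-1$ vehicles we prove the following.

- **Running time.** Given that $\mu_{LP}=0$ and $\mu^*=1$, it is EXP-complete to distinguish $\mu_d=0$ from $\mu_d\ge1-\epsilon$. With costs written in unary, the problem is PSPACE-hard (Theorem 4.2).
- **Number of columns.** There are instances with bounded costs and $\mu_d=0$ in which every feasible point of cost below $1-\epsilon$ uses $2^{\Omega(m)}$ columns (Theorem 4.3).
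- **Compact formulations.** There are instances for which the projection of the relaxation onto $m$ of its variables needs semidefinite formulations of order $2^{m^{\Omega(1)}}$ (Theorem 4.4).

It is well known that cuts in the column variables can make pricing harder, see e.g. [JPSP08]. EXP-completeness is known for succinctly described games and Markov decision problems [FKS95, LIT97], where exponentially many constraints are present from the start. It is also known for local consistency tests whose level is part of the input [KP03]. In our setting there are only $m$ rows, the level is fixed, and the integer problem is easy.

Recent work on explicitly given relaxations concerns high singularity degree [HU26] and exact semidefinite feasibility [BCN26]. Our relaxations are strictly feasible after one projection, and our bounds hold for approximate solutions.

The proof uses the perfect matching equations of the odd clique $K_{2d+1}$. Their symmetric pseudo-solution is known [GRI01, MS09, POT19]. The point we exploit is that, in degree $d$, the equations force this symmetry. Two such cliques let $O(\ell)$ rows impose $2^\ell$ linear equations on the column values. These equations can then simulate the space-bounded interactive proofs of [GKR15].

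Section 2 defines the problem and the relaxations. Section 3 gives the construction and describes its feasible set. Section 4 derives the three lower bounds, and Section 5 treats three vehicles. Section 6 lists limitations and open problems.

### 1.2 Notation

The vector $u_g$ is the unit vector with index $g$. The norm $\|\cdot\|$ is the $\ell_1$ norm, and $|\cdot|$ is the Euclidean norm of a vector. EXP is the class of languages decidable in time $2^{n^{O(1)}}$. Hardness is under polynomial-time many-one reductions. Numbers are written in binary unless we say otherwise. Implied constants may depend on $d$ and $\epsilon$.

## 2 The Problem and Its Relaxations

### 2.1 Vehicle Scheduling

We consider the following problem.

> There are $m$ trips, numbered in time order, and $K$ vehicles. Each vehicle has its own directed graph, whose nodes are trips and whose arcs go forward in time. This graph has a start trip and a later end trip, which belong to no other vehicle. A *route* is the set of trips on a path from start to end. Arcs have nonnegative integer costs, and each trip has a nonnegative integer penalty for being left unserved. Find disjoint routes of least total cost, penalties included.

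The *columns* are the routes and the singletons $\{i\}$. Column $c$ has variable $x_c$, and we write $z_i$ for the variable of $\{i\}$. The problem is

$$
(SP)\qquad \mu^*=\min\Big\{\sum_c \mathrm{cost}(c)\,x_c:\ \sum_{c\ni i}x_c=1\ \text{ for all } i,\quad x_c\in\{0,1\}\Big\}.
$$

The input consists of the graphs and the costs. The following facts are standard, see e.g. [FHW80, RS94].

**Proposition 2.1.** *For fixed $K$, both $\mu_{LP}$ and $\mu^*$ can be computed in polynomial time. The projections onto the variables $z_i$ of the LP feasible set and of the integer hull have linear extended formulations of polynomial size.*

**Proof.** By path decomposition, the LP is a multicommodity flow problem in the arc variables.

For the integer problem, scan the trips in order. Leave each trip unserved or append it to one vehicle, and record the last trip served by each vehicle. At the end, every vehicle must be unused or at its end trip. Solutions are then paths in an acyclic graph with at most $(m+1)^{K+1}$ nodes. The flow polytope of this graph gives the formulation. ∎

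### 2.2 The SDP Relaxation and Its Higher Degree Versions

We work with real polynomials in the column variables, modulo the relations

$$x_c^2=x_c,\qquad x_cx_{c'}=0\quad\text{if } c\ne c' \text{ share a trip}.\tag{2.1}$$

The second group consists of the gangster constraints. The monomials of pairwise disjoint columns form a basis.

A *moment functional of degree $d$* is a linear functional $y$ on the polynomials of degree at most $d$ that satisfies $y(1)=1$ and the *row equations*

$$y\Big(f\cdot\big(\textstyle\sum_{c\ni i}x_c-1\big)\Big)=0\qquad\text{for all } i \text{ and } \deg f\le d-1.\tag{2.2}$$

Its cost is $\sum_c\mathrm{cost}(c)\,y(x_c)$. We consider two positivity conditions.

- **(N)** $y$ is nonnegative on monomials.
- **(P)** $d$ is even, and $y(f^2)\ge0$ whenever $\deg f\le d/2$.

Condition (N) gives the Sherali–Adams relaxation of level $d-1$ [SA90]. Condition (P) gives the Lasserre relaxation of order $d/2$ [LAS01], with the gangster constraints included.

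For $d=2$, condition (P) gives exactly the relaxation (PSDPF) of [ZHA96]. Indeed, (2.2) says that the moment matrix is annihilated by the assignment constraint matrix. We denote this bound by $\mu_{SDP}$. Imposing both conditions for $d=2$ gives the operator $N_+$ of [LS91].

From now on we fix $d\ge2$ and one of the choices (N), (P), or both. A functional satisfying that choice is *feasible*, and $\mu_d$ is the least cost of a feasible functional.

The substitution

$$z_i\mapsto 1-\sum_{\text{routes } c\ni i}x_c\tag{2.3}$$

respects (2.1) and does not raise degrees. Hence any functional on route polynomials of degree at most $d$ with $y(1)=1$ extends uniquely to a moment functional.

A *clique form* is a linear form with coefficients $0,\pm1$ whose columns all contain a common trip.

**Lemma 2.2.** *Let $y$ be feasible, let $z$ be a column variable, and let $h_1,\dots,h_s$ be clique forms with $s\le d-1$. Then $0\le y(z)\le1$ and*

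$$|y(zh_1\cdots h_s)|\le\sqrt{y(z)}.$$

**Proof.** Both (N) and (P) give $y(x_c)\ge0$. The row equations then give $y(z)\le1$. Each $b_i=h_i^2$ is a clique form with 0-1 coefficients, and $b_i^2=b_i$.

Assume (N). Then $|y(zh_1\cdots h_s)|\le y(zb_1\cdots b_s)$. By (2.2), a factor $1-b_i$ can be replaced by a sum of column variables. So deleting a factor $b_i$ does not decrease the value. The value is therefore at most $y(z)\le\sqrt{y(z)}$.

Assume (P). Let $v$ be a product of fewer than $d/2$ idempotent linear forms, and let $b$ be another such form. Then

$$y(v)-y(vb)=y\big((v(1-b))^2\big)\ge0.$$

Write $zh_1\cdots h_s=ff'$, where each part has at most $d/2$ factors and $z$ is a factor of $f$. Deleting factors gives $y(f^2)\le y(z)$ and $y(f'^2)\le1$. The Cauchy–Schwarz inequality completes the proof. ∎

**Proposition 2.3.** *The bound $\mu_d$ can be computed to any fixed accuracy in exponential time.*

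**Proof.** Use as coordinates the values of $y$ on the nonconstant route monomials. Their number $n$ is $2^{O(m)}$. By Lemma 2.2, the feasible set lies in $[-1,1]^n$. It has a separation algorithm that is polynomial in $n$, $m$ and the size of the query point.

Evaluation at a family of at most $d$ disjoint routes is a feasible 0-1 point. There are $n+1$ such points. They are affinely independent, since the inclusion matrix of these families is triangular with unit diagonal. Thus the feasible set contains a ball of radius $2^{-n^{O(1)}}$ about their barycenter, and the ellipsoid method applies [GLS88]. ∎

**Remark.** For even $d$, the same triangularity shows that the moment matrix of this barycenter, indexed by route monomials, is positive definite. So the Slater condition holds after the projection (2.3).

## 3 Geometry of the Feasible Set

### 3.1 The Odd Clique

Let $V=\{0,1,\dots,2d\}$. Regard the vertices as rows and the edges of the complete graph on $V$ as columns, with variables $\xi_e$. The basis monomials are the matchings. For a matching $M$ with $s\le d$ edges, define

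$$E(M)=\lambda_s:=\prod_{i=0}^{s-1}\frac1{2d-2i}.$$

The next lemma is known. We include a proof, which follows the symmetry argument of [POT19].

**Lemma 3.1.** *The functional $E$ satisfies the row equations and (N). If $d$ is even, it satisfies (P).*

**Proof.** Let $M$ have $s<d$ edges. If $M$ covers a vertex, the row equation of that vertex follows from (2.1). Otherwise it reads $\lambda_s=(2d-2s)\lambda_{s+1}$, which holds. Condition (N) is clear.

Let $d=2r$, and suppose that the moment matrix has a negative eigenvalue. The orthogonal projection onto the eigenspace commutes with all permutations of $V$. Project a basis monomial that has a nonzero image, and call the image $f$. Then $E(f^2)<0$. Let $I$ be the vertex set of that monomial, so $|I|\le d$. The polynomial $f$ is fixed by all permutations of $U=V\setminus I$.

Call an edge *near* if it meets $I$. Let $Z$ be the sum of the $\xi_e$ inside $U$, and let $Z'$ be the sum of those between $I$ and $U$. By (2.1), $\binom Zs$ is the sum of all matchings of size $s$ in $U$. By symmetry, $f$ is therefore a linear combination of terms $M\binom Zs$, where $M$ consists of near edges and $|M|+s\le r$.

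The row polynomials of $U$ add up to $2Z+Z'-|U|$. So we may replace $Z$ by $(|U|-Z')/2$ without changing $E(f^2)$. We may thus assume that $f$ involves only near edges.

Let $\Omega$ be the set of matchings of near edges that cover $I$. A matching $M$ of near edges that misses a vertex of $I$ has at most $d-1$ edges, so the row equation of that vertex applies to it. Repeating this gives

$$E(M)=\sum_{\omega\in\Omega,\ \omega\supseteq M}\lambda_{|\omega|}.$$

Hence $E(f^2)=\sum_{\omega\in\Omega}\lambda_{|\omega|}f(\omega)^2\ge0$, a contradiction. ∎

### 3.2 The Construction

A *program* $\Gamma$ is a layered directed graph with layers $0,\dots,\ell$. It has a single source in layer $0$, a single sink in layer $\ell$, and a label from $\{0,1\}^4$ on each arc. Every source–sink path spells a quadruple $\tau=(\tau_1,\tau_2,\tau_3,\tau_4)$ of $\ell$-bit strings.

Let $\mathcal T$ be the set of these quadruples, which we assume to be nonempty. For $p\in\mathbb R^{\mathcal T}$, define

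$$\partial p=\sum_{\tau\in\mathcal T}p_\tau\,(u_{\tau_1}+u_{\tau_2}-u_{\tau_3}-u_{\tau_4}).$$

We call $p$ *balanced* if $\partial p=0$. This is a system of $2^\ell$ equations, and we will make the relaxation enforce it.

**Crossings.** Suppose that each vehicle has a layered graph, all with the same number of layers. Suppose also that some pairs of arcs, lying in the same layer and belonging to different vehicles, are declared to *conflict*.

Create a private trip for every node and every arc, and a *crossing trip* for every conflicting pair. Order these trips layer by layer: first the nodes, then the arcs leaving them, then the crossings of those arcs. Replace each arc by a path that starts at its tail, visits its private trip and its crossing trips in time order, and ends at its head.

A crossing trip has one incoming and one outgoing arc for each of its two vehicles. So each vehicle has the same paths as before. Paths of different vehicles now share a trip exactly when they use conflicting arcs.

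**Vehicles.** Put $\mathrm{sgn}(j)=1$ for $1\le j\le d$ and $\mathrm{sgn}(j)=-1$ for $d<j\le2d$. Put $\kappa(2)=2$, $\kappa(d+1)=3$, $\kappa(d+2)=4$, and $\kappa(j)=1$ for all other $j$. Then

$$\sum_{j=1}^{2d}\mathrm{sgn}(j)\,u_{\tau_{\kappa(j)}}=u_{\tau_1}+u_{\tau_2}-u_{\tau_3}-u_{\tau_4}.\tag{3.1}$$

There are two *sides*, $\sigma=1,2$, with alphabets $\{0,1\}^4$ and $\{0,1\}$ respectively.

- The *main vehicle* takes part in both sides. Its layered graph consists of disjoint copies $\Gamma_1,\dots,\Gamma_{2d}$ of $\Gamma$. The 1-letter of an arc of $\Gamma_j$ is its label. Its 2-letter is bit $\kappa(j)$ of the label.
- For $\sigma=1,2$ and $1\le a<2d$, the *side vehicle* $[\sigma,a]$ takes part in side $\sigma$ only. Its layered graph has one node per layer. Consecutive nodes are joined by one arc for each $\sigma$-letter.

Two arcs in the same layer conflict if they belong to different vehicles that take part in a common side $\sigma$, and their $\sigma$-letters differ. Apply the crossing construction.

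**Key trips.** Add *key trips* $(\sigma,a)$ for $\sigma=1,2$ and $1\le a\le2d$, ordered by $a$ within each side. Those of side 1 precede the layered part, and those of side 2 follow it. Add start trips before all other trips and end trips after them. Join these so that the routes are as follows.

| Vehicle | Routes | Condition |
|---|---|---|
| main | start, $(1,j_1)$, a path of $\Gamma_{j_1}$, $(2,j_2)$, end | $\mathrm{sgn}(j_1)=\mathrm{sgn}(j_2)$ |
| $[1,a]$ | start, $(1,a)$, $(1,b)$, a layered path, end | $b>a$ |
| $[2,a]$ | start, a layered path, $(2,a)$, $(2,b)$, end | $b>a$ |

**Costs.** All arcs cost zero. The start trip of the main vehicle has penalty 1. Each key trip has an integer penalty $B\ge1$. All other penalties are zero.

Call this instance $\mathcal I(\Gamma,B)$. It has $4d-1$ vehicles, and its number of trips is linear in the size of $\Gamma$.

A route that takes part in side $\sigma$ has a *$\sigma$-word*, formed by its $\sigma$-letters. It also has a *$\sigma$-edge* on $V$, namely $\{0,j_\sigma\}$ for a main route and $\{a,b\}$ for a side route. The construction has the following property.

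> **(∗)** Two distinct routes share a trip if and only if, on some side in which both take part, their words differ or their edges meet.

**Lemma 3.2.** *The instance $\mathcal I(\Gamma,B)$ has $\mu_{LP}=0$ and $\mu^*=1$.*

**Proof.** If the main vehicle is used, an odd number of key trips remains on each side, and one of them is unserved. If it is not used, the penalty 1 is paid. In that case side routes with edges $\{1,2\},\{3,4\},\dots$ and a common word serve all key trips of a side. So $\mu^*=1$.

For the LP, fix a path of $\Gamma$, spelling $\tau$. Give value $1/2$ to each of its two main routes with $(j_1,j_2)=(1,1)$ and $(2,2)$. On each side, give total value $1/2$ to the edge $\{1,2\}$ and total value 1 to each of $\{3,4\},\dots,\{2d-1,2d\}$. On side 1 use the word $\tau$. On side 2 divide each value equally between the words $\tau_1$ and $\tau_2$.

Every trip with a positive penalty has load 1. At a crossing trip, either one of the two arcs is unused, or both carry at most $1/2$. So all loads are at most 1, and singletons of zero cost complete the solution. ∎

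For a functional $y$, let $p_\tau(y)$ be the total value of the main routes with 1-word $\tau$. Let $\delta(y)$ be the total value of the singletons of the key trips. If $y$ is feasible, its cost is

$$1-\|p(y)\|+B\,\delta(y).\tag{3.2}$$

When a side is fixed, $X_{e,g}$ denotes the sum of the variables of the routes with edge $e$ and word $g$ on that side. If $0\notin e$, this is a single variable.

### 3.3 Balanced Vectors Are Feasible

**Theorem 3.3.** *For every balanced probability vector $p$, there is a moment functional $y$ of cost zero with $p(y)=p$. It satisfies (N), and it also satisfies (P) if $d$ is even.*

**Proof.** We glue copies of $E$ along the main vehicle.

*Step 1: definition of $y$.* Choose one path of $\Gamma$ for each $\tau$. Give each of the $2d^2$ main routes $c$ along this path the weight $q_c=p_\tau/(2d^2)$. Give all other main routes weight zero.

Let $w_\sigma(g)$ be the total weight of the main routes with $\sigma$-word $g$. Then

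$$\sum\{q_c:\ c\text{ has }\sigma\text{-word } g\text{ and }j_\sigma=j\}=\frac{w_\sigma(g)}{2d}\qquad\text{for all }\sigma,g,j.\tag{3.3}$$

For $\sigma=1$ this is immediate. For $\sigma=2$, the left side depends on $j$ only through $\mathrm{sgn}(j)$. By (3.1), its two values differ by $(\partial p)_g/(2d^2)=0$.

Let $f$ be a polynomial in the side routes of side $\sigma$. Obtain $f^g$ by replacing each $X_{e,g}$ with $\xi_e$ and setting the variables with other words to zero. For a main route $c$ with $\sigma$-word $g$ and $j_\sigma=j$, define

$$L_\sigma^c(f)=2d\,E(\xi_{0j}f^g)\qquad(\deg f\le d-1).$$

Note that $L^c_\sigma(1)=1$. Let $L^c$ be the product functional, given by $L^c(f_1f_2)=L_1^c(f_1)L_2^c(f_2)$. For a polynomial $h$, let $h_c$ be the result of setting $x_c=1$ and all other main variables to zero.

For a route monomial $h$ with at most $d-1$ side routes on each side, put

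$$y(h)=\sum_cq_c\,L^c(h_c).\tag{3.4}$$

By (∗), this formula respects the relations (2.1). The remaining monomials of degree at most $d$ consist of $d$ side routes of a single side $\sigma$. For these, put

$$y(h)=\sum_gw_\sigma(g)\,E(h^g).\tag{3.5}$$

By (3.3) and the row equation of $E$ at vertex 0, formula (3.5) also holds for monomials of smaller degree in the side routes of side $\sigma$. We have $y(1)=1$ and $p(y)=p$. Extend $y$ to the singletons by (2.3).

*Step 2: condition (P).* Let $d=2r$. By (2.3), it suffices to consider a route polynomial $f$ of degree at most $r$. Write $f=f_1+f_2+h$, where $f_\sigma$ collects the monomials made of $r$ side routes of side $\sigma$. Every monomial of $h$ has at most $r-1$ side routes on each side.

By Lemma 3.1, $E$ defines a positive semidefinite form on polynomials of degree at most $r$. Orthogonal projection gives

$$f_\sigma^g=\sum_{j=1}^{2d}\xi_{0j}\,a_{\sigma,g,j}+b_{\sigma,g}.$$

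Here $a_{\sigma,g,j}$ has degree at most $r-1$ and uses no edge at vertex 0. Also $E(b_{\sigma,g}\,\xi_{0j}v)=0$ for all $j$ and all $v$ of degree at most $r-1$.

For a main route $c$ with $\sigma$-word $g$ and $j_\sigma=j$, let $a_{\sigma,c}$ be $a_{\sigma,g,j}$ written in the variables $X_{e,g}$. Orthogonality and (3.3) give

$$L_\sigma^c(f_\sigma v)=L_\sigma^c(a_{\sigma,c}\,v)\qquad(\deg v\le r-1),$$

$$y(f_\sigma^2)=\sum_cq_cL_\sigma^c(a_{\sigma,c}^2)+\sum_gw_\sigma(g)E(b_{\sigma,g}^2).$$

Formula (3.4) applies to $h^2$, $f_1h$, $f_2h$ and $f_1f_2$. Adding all terms, we get

$$y(f^2)=\sum_cq_c\,L^c\big((h_c+a_{1,c}+a_{2,c})^2\big)+\sum_{\sigma,g}w_\sigma(g)E(b_{\sigma,g}^2).$$

For $\deg v\le r-1$ we have $L^c_\sigma(v^2)=2d\,E((\xi_{0j}v^g)^2)\ge0$. A Kronecker product of positive semidefinite matrices is positive semidefinite. Hence every term on the right is nonnegative.

*Step 3: two linear identities.* Call a polynomial $F$ of degree at most one *null* if $y(Fh)=0$ whenever $\deg h\le d-1$. It suffices to check this on route monomials $h$.

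Fix a side $\sigma$, and put $S_{a,g}=\sum_{e\ni a}X_{e,g}$ for $a\in V$. By (3.4), the polynomial $1-\sum_gS_{0,g}$ is null. We claim that $F=S_{a,g}-S_{0,g}$ is null as well.

Suppose first that $h$ has at most $d-2$ side routes of side $\sigma$. Then (3.4) applies to $Fh$. A main route $c$ whose $\sigma$-word is not $g$ contributes zero. If its word is $g$ and $j_\sigma=j$, then

$$\xi_{0j}(F_c)^g=\xi_{0j}\Big(\sum_{e\ni a}\xi_e-1\Big).$$

So $c$ contributes zero, by a row equation of $E$.

Otherwise $h$ consists of $d-1$ side routes of side $\sigma$. Then (3.3)–(3.5) give $y(X_{e,g}h)=w_\sigma(g)E(\xi_eh^g)$ for every edge $e$. The row equations of $E$ at $a$ and at $0$ give $y(Fh)=0$. This proves the claim.

It follows that, for every choice of vertices $a(g)\in V$,

$$1-\sum_gS_{a(g),g}\quad\text{is null.}\tag{3.6}$$

*Step 4: the cost and condition (N).* Taking $a(g)=a$ in (3.6) shows that the singleton of each key trip is null. So the cost (3.2) is zero.

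For each trip $i$, there are a side and vertices $a(g)$ such that every route through $i$ appears in $\sum_gS_{a(g),g}$:

- For the key trip $(\sigma,a)$, or a private trip of vehicle $[\sigma,a]$, take $a(g)=a$.
- For a private trip of the main vehicle, take $a(g)=0$.
- At a crossing trip, the two arcs have different letters. So routes with a given word $g$ pass through it for at most one of the two vehicles. Take the vertex assigned to that vehicle above, or any vertex if there is no such vehicle.

By (3.6), each $z_i$ therefore differs from a sum of route variables by a null polynomial. In any monomial, replace the singletons by these sums, one at a time. The result is a sum of route monomials, on which (3.4) and (3.5) are nonnegative. ∎

### 3.4 Feasible Points Are Nearly Balanced

**Theorem 3.4.** *There is a constant $C$, depending only on $d$, such that every feasible $y$ satisfies*

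$$\|\partial p(y)\|\le C\sqrt{\delta(y)}.$$

**Proof.** Write $\delta=\delta(y)$, and fix a side $\sigma$. For a nonempty matching $M$ on $V$, let $Y(M)$ be the vector indexed by words with entries

$$Y(M)_g=y\Big(\prod_{e\in M}X_{e,g}\Big).$$

Suppose that $|M|\le d-1$ and that $M$ misses a vertex $a\ne0$. Let $z$ be the singleton of the key trip $(\sigma,a)$. Multiply the row equation of this trip by $\prod_{e\in M}X_{e,g}$. By (∗),

$$Y(M)_g-\sum_{e'}Y(M+e')_g=y\Big(z\prod_{e\in M}X_{e,g}\Big),$$

where $e'$ ranges over the edges at $a$ that are disjoint from $M$.

Let $\varepsilon_g$ be the sign of the right side, and choose $e_1\in M$. Routes with different words have zero product, so

$$\sum_g\varepsilon_g\prod_{e\in M}X_{e,g}=\Big(\sum_g\varepsilon_gX_{e_1,g}\Big)\prod_{e\in M-e_1}\Big(\sum_gX_{e,g}\Big).$$

This is a product of at most $d-1$ clique forms. Lemma 2.2 gives

$$\Big\|Y(M)-\sum_{e'}Y(M+e')\Big\|\le\sqrt\delta.\tag{3.7}$$

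Call a matching *full* if it has $d$ edges and covers vertex 0. Let $M'$ be full, with missed vertex $b$, and let $\{a,v\}\in M'$ with $a\ne0$. The matching $M=M'-\{a,v\}$ is nonempty and misses exactly $a$, $b$ and $v$. Apply (3.7) at $a$ and at $b$, and subtract. The term $Y(M+\{a,b\})$ cancels, and we obtain

$$\|Y(M+\{a,v\})-Y(M+\{b,v\})\|\le2\sqrt\delta.$$

Thus exchanging the missed vertex with another nonzero vertex changes $Y$ by at most $2\sqrt\delta$. Any transposition of nonzero vertices takes at most three such exchanges. The permutations of $\{1,\dots,2d\}$ act transitively on the full matchings. Hence the vectors of any two full matchings differ by at most $12d\sqrt\delta$.

Starting from the single edge $\{0,j\}$, apply (3.7) repeatedly. With error $O(\sqrt\delta)$, this writes its vector as a sum of $(2d-2)(2d-4)\cdots2$ vectors of full matchings. The number of terms does not depend on $j$. Write $Y_{\sigma,j}$ for the vector of the edge $\{0,j\}$ on side $\sigma$. We conclude that, for some $C_0=C_0(d)$,

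$$\|Y_{\sigma,j}-Y_{\sigma,j'}\|\le C_0\sqrt\delta\qquad\text{for all }\sigma,j,j'.\tag{3.8}$$

Every main route has $\mathrm{sgn}(j_1)=\mathrm{sgn}(j_2)$, and its 2-word is $\tau_{\kappa(j_1)}$. Therefore

$$\sum_j\mathrm{sgn}(j)\,Y_{2,j}=\sum_{j,\tau}\mathrm{sgn}(j)\,(Y_{1,j})_\tau\,u_{\tau_{\kappa(j)}}.$$

By (3.8), the left side has norm at most $dC_0\sqrt\delta$. Since $p(y)=\sum_jY_{1,j}$, each $Y_{1,j}$ is within $C_0\sqrt\delta$ of $p(y)/(2d)$. By (3.1), the right side is thus within $2dC_0\sqrt\delta$ of $\partial p(y)/(2d)$. The theorem follows with $C=6d^2C_0$. ∎

**Corollary 3.5.**

(a) *As $y$ ranges over the feasible functionals of cost zero, $p(y)$ ranges over exactly the balanced probability vectors.*

(b) *If $y$ is feasible and $\|\partial p(y)\|\ge\Delta\|p(y)\|$ with $\Delta>0$, then the cost of $y$ is at least $1-C^2/(4B\Delta^2)$.*

**Proof.** Put $\rho=\|p(y)\|\le1$. By (3.2), cost zero means $\rho=1$ and $\delta(y)=0$. So (a) follows from Theorems 3.3 and 3.4.

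In (b), Theorem 3.4 shows that the cost is at least $1-\rho+B\Delta^2\rho^2/C^2$. Minimize this over $\rho$. ∎

## 4 Lower Bounds for Large Problems

### 4.1 Running Time

A *game machine* is a one-tape Turing machine that, at every step, receives a bit from a prover and then tosses a public coin. It may ignore either. It *recognizes* a language if the following two conditions hold:

- On members, some prover makes it accept with probability 1.
- On nonmembers, every prover makes it accept with probability at most $1/2$.

The first part of the next lemma is Shamir's theorem [SHA92]. The second part is a scaled version of a result of [GKR15], and we recall its proof.

**Lemma 4.1.** *Every language in PSPACE is recognized by a game machine in polynomial time. Every language in EXP is recognized by a game machine in polynomial space and exponential time.*

**Proof.** View an exponential-time computation as a cellular automaton that runs for $2^s$ steps on $2^s$ cyclically arranged cells, with $s$ polynomial. The answer is left in cell 0.

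Embed the alphabet in a field $\mathbb F$ of size $2^{2s+O(1)}$. The local rule is then a polynomial $\phi$ of bounded degree. Let $F_t$ be the multilinear extension of the contents at time $t$, viewed as a function on $\{0,1\}^s$. Then

$$F_{t+1}(z)=\sum_{i,j,k\in\{0,1\}^s}\mathrm{eq}(z,j)\,\mathrm{succ}(i,j)\,\mathrm{succ}(j,k)\,\phi\big(F_t(i),F_t(j),F_t(k)\big).$$

Here eq and succ are the multilinear extensions of equality and of the successor relation. They and $F_0$ can be evaluated in polynomial space by direct summation.

The sum-check protocol [LFKN92] reduces a claim about $F_{t+1}(z)$ to claims about $F_t$ at three points. The prover then sends the restriction of $F_t$ to a quadratic curve through these points. The verifier checks the three values and keeps only the claim at a random point of the curve.

With an honest prover, true claims stay true. A false claim leads to rejection or to another false claim, except with probability $O(s)/|\mathbb F|$. After $2^s$ such phases, the verifier checks the remaining claim about $F_0$ itself. The total error is below $1/2$, and polynomial space suffices. ∎

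**Theorem 4.2.** *Fix $d\ge2$ and $0<\epsilon<1$. For instances with $4d-1$ vehicles, $\mu_{LP}=0$ and $\mu^*=1$, it is EXP-complete to distinguish*

$$\mu_d=0\qquad\text{from}\qquad\mu_d\ge1-\epsilon.$$

*If the costs are written in unary, the problem is PSPACE-hard.*

**Proof.** Membership in EXP follows from Proposition 2.3.

For hardness, take a game machine from Lemma 4.1 and an input. Let $T=2^k-1\ge1$ bound the running time. We may assume that halting configurations stay fixed and that the head never leaves the allotted tape.

A *state* is a pair $(t,\gamma)$, where $0\le t\le T$ and $\gamma$ is a configuration. Let $s_0=(0,\gamma_0)$ be the initial state. Let $\mathcal T$ consist of two kinds of quadruples:

1. $(s,s,s',s'')$, where $s$ has time $t<T$, and $s',s''$ are the states at time $t+1$ obtained from one prover bit and the two outcomes of the coin.
2. $(s,s,s_0,s_0)$, where $s$ is an accepting state at time $T$.

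Encode a state by the binary digits of $t$, lowest first, followed by the tape. Store the control state in the scanned cell. Membership in $\mathcal T$ can be checked with constant memory while the four strings are read together from left to right, with $\gamma_0$ built into the layers. Hence $\mathcal T$ is spelled by a program $\Gamma$ that can be constructed in polynomial time.

We output $\mathcal I(\Gamma,B)$ with an integer $B=O(T^2)$ satisfying $B\ge C^2(T+1)^2/(4\epsilon)$. By Lemma 3.2, $\mu_{LP}=0$ and $\mu^*=1$.

Let $v(s)$ be the greatest probability of reaching an accepting state at time $T$ from $s$. By backward induction, it is attained by a strategy that depends only on the current state.

Suppose that the input is in the language, and follow this strategy from $s_0$. Let $\nu_t$ be the distribution of the state at time $t$. Then $\nu_T$ is supported on accepting states. Let $p$ be the distribution of the quadruple used at a uniformly random time in $\{0,\dots,T\}$. We have

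$$\partial p=\frac2{T+1}\Big(\sum_{t<T}(\nu_t-\nu_{t+1})+\nu_T-\nu_0\Big)=0.$$

So $\mu_d=0$, by Theorem 3.3.

Suppose that the input is not in the language, so $v(s_0)\le1/2$. Put

$$\Phi(t,\gamma)=v(t,\gamma)-\frac t{2(T+1)}.$$

Then $|\Phi|\le1$. Every $\tau\in\mathcal T$ satisfies

$$\Phi(\tau_1)+\Phi(\tau_2)-\Phi(\tau_3)-\Phi(\tau_4)\ge\frac1{T+1}.$$

For the first kind, this follows from $2v(s)\ge v(s')+v(s'')$. For the second kind, the left side is at least $2-T/(T+1)-1$.

Consequently $\|\partial p\|\ge\|p\|/(T+1)$ for all $p\ge0$. Corollary 3.5(b) gives $\mu_d\ge1-\epsilon$.

For a language in PSPACE, both $T$ and $B$ are polynomially bounded. ∎

By the time hierarchy theorem, there is an $\alpha>0$ such that no deterministic algorithm solves the binary-cost problem in time $O(2^{n^\alpha})$ on inputs of length $n$.

**Remark.** Large penalties are unnecessary if trips may be declared mandatory. Delete the singletons of the key trips. The functional of Theorem 3.3 remains feasible, since these singletons are null. Every feasible functional now has $\delta=0$. Thus all costs are 0 or 1, and it is EXP-hard to distinguish $\mu_d=0$ from $\mu_d=1$.

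### 4.2 The Number of Columns

**Theorem 4.3.** *Fix $d\ge2$ and $0<\epsilon<1$. There is an infinite family of instances with $4d-1$ vehicles, $m$ trips and costs bounded by a constant, with the following property. The bound is $\mu_d=0$, but every feasible functional of cost below $1-\epsilon$ is positive on $2^{\Omega(m)}$ route variables.*

**Proof.** Let $n=2^k$. Let $\pi_0,\dots,\pi_3$ be the permutations of $\mathbb Z_n^2$ that send $(a,b)$ to

$$(a+2b,\,b),\quad(a+2b+1,\,b),\quad(a,\,b+2a),\quad(a,\,b+2a+1).$$

The 8-regular multigraph with edges $\{v,\pi_hv\}$ has second eigenvalue at most $5\sqrt2$. This is the Gabber–Galil theorem, see [HLW06, Section 8]. Hence every set $S$ of at most $n^2/2$ vertices has at least $0.4|S|$ boundary edges.

For $v\in\mathbb Z_n^2$ and $h\in\mathbb Z_4$, take the quadruple

$$\big((0,v,h),\ (1,v,h),\ (0,v,h+1),\ (1,\pi_hv,h)\big).$$

Encode each string by its tag and $h$, followed by the interleaved binary digits of $v$, lowest first. Addition with carry needs constant memory. So these quadruples are spelled by a program of size $O(k)$, and $m=O(k)$. We have

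$$\|\partial p\|=\sum_{v,h}|p(v,h+1)-p(v,h)|+\sum_{v,h}|p(\pi_hv,h)-p(v,h)|.$$

The uniform vector is balanced, so $\mu_d=0$.

Suppose that $p\ge0$ has at most $n^2/2$ nonzero entries, and put $P(v)=\max_hp(v,h)$. Each difference $P(v)-p(v,h)$ is at most $\sum_{h'}|p(v,h'+1)-p(v,h')|$. The triangle inequality, followed by the expansion of the level sets of $P$, gives

$$8\|\partial p\|\ge\sum_{v,h}|P(v)-P(\pi_hv)|\ge0.4\sum_vP(v)\ge0.1\,\|p\|.$$

Apply Corollary 3.5(b) with $\Delta=1/80$ and a sufficiently large constant $B$. A functional of cost below $1-\epsilon$ must then be positive on more than $n^2/2$ main routes. ∎

A feasible functional for a subset of the columns extends by zero to the full problem. So, for these instances, every restricted master problem with $2^{o(m)}$ routes has value at least $1-\epsilon$ once $m$ is large, however its routes are chosen.

### 4.3 Compact Formulations

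A *semidefinite formulation of order $k$* represents a set as an affine image of an affine slice of the cone of $k\times k$ positive semidefinite matrices.

**Theorem 4.4.** *Fix $d\ge2$. There is an infinite family of instances with $4d-1$ vehicles and $m$ trips for which every semidefinite formulation of*

$$Q=\{(y(z_1),\dots,y(z_m)):\ y\text{ feasible}\}$$

*has order $2^{m^{\Omega(1)}}$.*

**Proof.** Lee, Raghavendra and Steurer [LRS15] proved that every semidefinite formulation of

$$\mathrm{COR}_n=\mathrm{conv}\{aa^t:a\in\{0,1\}^n\}$$

has order $2^{n^{\Omega(1)}}$.

Number the pairs $(i,j)$ by $k\in\mathbb Z_{n^2}$. Let the string $s(a,k)$ consist of $a$, the binary digits of $k$, and $n^2$ flag bits. Flag $k$ equals $a_ia_j$, and the other flags are zero. Take the quadruples

$$\big(s(a,k),\ s(a,k),\ s(a,k+1),\ s(a,k+1)\big).$$

A program of polynomial size spells them: it guesses $k$ and the at most four relevant bits of $a$, and then checks the strings. A vector $p$ is balanced exactly when $p(a,k)$ does not depend on $k$.

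For each $k$, take $n^2$ times the mass of the quadruples whose first string has flag $k$ equal to 1. By Corollary 3.5(a), the vector of these numbers ranges over exactly $\mathrm{COR}_n$ as $y$ ranges over the feasible functionals of cost zero.

Each of these masses is the sum of $1-y(z_\beta)$ over the private trips $\beta$ of the main arcs that read a 1 at that flag. The cost is also linear in the values $y(z_i)$. Thus $\mathrm{COR}_n$ is an affine image of a hyperplane section of $Q$. Since $m=n^{O(1)}$, the theorem follows. ∎

By Proposition 2.1, the corresponding projections of the LP relaxation and of the integer hull have linear formulations of polynomial size.

## 5 The SDP Relaxation for Three Vehicles

We now take $d=2$ and condition (P).

The *saving* $w_c$ of a route is the sum of the penalties of its trips minus its cost. Let $W$ be the sum of all penalties. By (2.3),

$$\mu_{SDP}=W-\vartheta,$$

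where $\vartheta$ is the maximum of $w$ over the theta body of the intersection graph of the routes. We use two facts from [GLS88, Section 9.3].

1. The theta body of a perfect graph is its stable set polytope.
2. If $w>0$, then $\vartheta\le t$ if and only if there is a matrix $Z\succeq0$ with $Z_{cc}\le t/w_c-1$ for all routes $c$, and $Z_{cc'}=-1$ for all disjoint routes $c,c'$. The diagonal inequalities may be taken to be equalities.

**Theorem 5.1.** *With at most two vehicles, $\mu_{SDP}=\mu^*$. With three vehicles, it is EXP-complete to distinguish $\mu_{SDP}=\mu^*$ from $\mu_{SDP}\le\mu^*-1$.*

**Proof.** With at most two vehicles, the intersection graph is the complement of a bipartite graph. It is therefore perfect, and the first statement follows. Membership in EXP follows from Propositions 2.1 and 2.3.

For hardness, start with an instance from the proof of Theorem 4.2, with $d=2$ and $\epsilon=1/2$. Put $t=W-1/2$. It is EXP-hard to distinguish $\vartheta\le t$ from $\vartheta=t+1/2$. There are $N\le2^m$ routes, and their savings satisfy $1\le w_c<t$. Any family of disjoint routes saves at most $W-1$.

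*The new instance.* Form a layered graph with one layer of arcs per trip, whose paths spell the incidence vectors of the old routes, each once. A node records the vehicle and the last trip it served, so the size is polynomial. Give one copy to each of three new vehicles.

- Arcs of vehicles 1 and 2 in the same layer conflict if both carry the letter 1.
- An arc of vehicle 3 conflicts with an arc of another vehicle in the same layer if their letters differ.

Apply the crossing construction, with the sources and sinks as start and end trips. Each old route $c$ gives three new routes $c^1,c^2,c^3$. The disjoint pairs are exactly

$$\{c^1,c'^2\}\ \text{ with } c\cap c'=\emptyset,\qquad\{c^1,c^3\},\qquad\{c^2,c^3\}.$$

For vehicles 1 and 2, an arc with letter 0 in layer $i$ costs the old penalty of trip $i$, and the start trip has penalty $W$. For vehicle 3, an arc with letter 1 in layer $i$ costs that penalty, and the start trip has penalty $t$. All other costs and penalties are zero.

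The savings of $c^1,c^2,c^3$ are then $w_c$, $w_c$ and $t-w_c$. No three routes are pairwise disjoint, so the best integer saving is $t$. Let $t+\eta$ be the saving of the new SDP relaxation. Then $\eta\ge0$ is the difference between the new optimum and the new SDP bound.

*If $\vartheta\le t$, then $\eta=0$.* By Fact 2, there are vectors $\varphi_c$ with $|\varphi_c|^2=t/w_c-1$ and inner product $-1$ on disjoint routes. Assign $\varphi_c$ to $c^1$ and $c^2$. Assign $-w_c\varphi_c/(t-w_c)$ to $c^3$. The last vector has squared length $t/(t-w_c)-1$, and its inner product with $\varphi_c$ is $-1$. So Fact 2 gives $\eta=0$.

*In general, $\vartheta\le t+(1+Nt)\eta$.* Take vectors $\varphi_c^1,\varphi_c^2,\varphi_c^3$ given by Fact 2 for the new instance, with value $t+\eta$ and equality on the diagonal. Expanding the square gives

$$|w_c\varphi_c^i+(t-w_c)\varphi_c^3|^2=t\eta\qquad(i=1,2).$$

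Put $a_c=(\varphi_c^1+\varphi_c^2)/2$ and $b_c=(\varphi_c^1-\varphi_c^2)/2$. Then $|b_c|^2\le t\eta/w_c^2$. Define

$$Z=\mathrm{Gram}(a)-\mathrm{Gram}(b)+N\,\mathrm{Diag}(|b_c|^2).$$

By Cauchy–Schwarz, $\mathrm{Gram}(b)\preceq N\,\mathrm{Diag}(|b_c|^2)$. So $Z\succeq0$. For disjoint old routes,

$$Z_{cc'}=\tfrac12\big(\langle\varphi_c^1,\varphi_{c'}^2\rangle+\langle\varphi_c^2,\varphi_{c'}^1\rangle\big)=-1.$$

Since $|a_c|^2+|b_c|^2=(t+\eta)/w_c-1$ and $w_c\ge1$, we also have

$$Z_{cc}\le\frac{t+\eta+Nt\eta}{w_c}-1.$$

Fact 2 now gives the claimed inequality.

Hence $\vartheta=t+1/2$ implies $\eta\ge1/(2(1+2^mt))$. Multiply all new costs and penalties by the least power of two that is at least $2(1+2^mt)$. They become integers of polynomial length, and the gap becomes either 0 or at least 1. ∎

## 6 Summary and Discussion

Column generation works for the LP relaxation because $m$ rows impose only $m$ equations. After lifting, the gangster constraints allow the same rows to impose exponentially many equations on the column values. This rules out polynomial algorithms, small restricted master problems and compact formulations, even on classes where the integer problem is easy.

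These are worst-case results about computing the stated bounds. They do not rule out other bounds that are at least as strong; for a fixed number of vehicles, the integer optimum is one. They also do not apply when the columns are listed explicitly, or when the arc variables are lifted instead of the route variables. Our constructions use a different network for each vehicle.

We leave three questions for future work.

- With a fixed number of vehicles, bounded costs and no mandatory trips, what is the complexity of computing $\mu_{SDP}$ to constant accuracy? Theorem 4.3 excludes only methods that list the columns they use.
- What is the least number of vehicles for which the degree-$d$ bound is EXP-hard when $d>2$?
- Do the same lower bounds hold for the column formulations of bin packing and graph coloring?

## References

[BCN26] A. Bhardwaj, C. Chen and V. Narayanan. Optimal cuts and optimal faces of exact Max-Cut semidefinite relaxations. arXiv:2609.36827, 2026.

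[FHW80] S. Fortune, J. Hopcroft and J. Wyllie. The directed subgraph homeomorphism problem. *Theoret. Comput. Sci.* 10, 1980.

[FKS95] J. Feigenbaum, D. Koller and P. Shor. A game-theoretic classification of interactive complexity classes. *Structure in Complexity Theory*, 1995.

[GKR15] S. Goldwasser, Y. T. Kalai and G. N. Rothblum. Delegating computation: interactive proofs for muggles. *J. ACM* 62, 2015.

[GLS88] M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[GRI01] D. Grigoriev. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. *Theoret. Comput. Sci.* 259, 2001.

[HLW06] S. Hoory, N. Linial and A. Wigderson. Expander graphs and their applications. *Bull. Amer. Math. Soc.* 43, 2006.

[HU26] H. Hu. Sharp singularity-degree bounds for equality-generated SDP-RLT relaxations of binary programs. arXiv:2608.29945, 2026.

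[JPSP08] M. Jepsen, B. Petersen, S. Spoorendonk and D. Pisinger. Subset-row inequalities applied to the vehicle-routing problem with time windows. *Oper. Res.* 56, 2008.

[KP03] P. G. Kolaitis and J. Panttaja. On the complexity of existential pebble games. *CSL*, 2003.

[LAS01] J. B. Lasserre. An explicit exact SDP relaxation for nonlinear 0-1 programs. *IPCO*, 2001.

[LFKN92] C. Lund, L. Fortnow, H. Karloff and N. Nisan. Algebraic methods for interactive proof systems. *J. ACM* 39, 1992.

[LIT97] M. L. Littman. Probabilistic propositional planning: representations and complexity. *AAAI*, 1997.

[LRS15] J. R. Lee, P. Raghavendra and D. Steurer. Lower bounds on the size of semidefinite programming relaxations. *STOC*, 2015.

[LS91] L. Lovász and A. Schrijver. Cones of matrices and set-functions and 0-1 optimization. *SIAM J. Optim.* 1, 1991.

[MS09] C. Mathieu and A. Sinclair. Sherali–Adams relaxations of the matching polytope. *STOC*, 2009.

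[POT19] A. Potechin. Sum of squares lower bounds from symmetry and a good story. *ITCS*, 2019.

[RS94] C. C. Ribeiro and F. Soumis. A column generation approach to the multiple-depot vehicle scheduling problem. *Oper. Res.* 42, 1994.

[SA90] H. D. Sherali and W. P. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM J. Discrete Math.* 3, 1990.

[SHA92] A. Shamir. IP = PSPACE. *J. ACM* 39, 1992.

[ZHA96] Q. Zhao. *Semidefinite Programming for Assignment and Partitioning Problems*. PhD thesis, University of Waterloo, 1996.
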